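# What Does a Diffusion Model Generate When Only Its Pruned Copies Are Trained? A Temperature Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed scheme of Qiao et al. (2025), workers train pruned copies of a score network, and the unpruned network generates the samples. We describe the distribution it generates. If each block of a wide additive network is assigned to $\Gamma$ random workers out of $N$, the training target is $\beta=N/\Gamma$ times the score of the pooled data. We prove that the reverse SDE driven by this field outputs the early-stopped data density raised to the power $2\beta-1$. After an explicit normalization, the ratio of the two lies between $1$ and $(C/\delta)^{\beta d}$, where $\delta$ is the stopping time and $d$ is the dimension. This holds pointwise for every distribution on a cube, and both the constant $1$ and the exponent $\beta d$ are optimal. With unequal resources and fixed dimension, a minority of weight $\varepsilon$ receives a share $\varepsilon^{2/\rho-1+o(1)}$ of the samples, where $\rho$ is the fraction of the model kept by the *other* workers. Its own resources do not affect the exponent.

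## 1. Introduction

Diffusion models generate data by reversing a noising process with a learned score (Song et al., 2021). Their convergence theory shows that a small score error gives a small generation error, under weak assumptions on the data (Chen et al., 2023; Benton et al., 2024).

Qiao et al. (2025) bring this theory to workers that cannot afford the whole model. Each worker trains a masked network, and a server averages every coordinate over the workers that kept it. Their error bound grows with $N/\Gamma^*$, where $\Gamma^*$ is the smallest number of workers covering a coordinate. The masked networks are not rescaled, however, and sampling uses the full network. The resulting score error is systematic and need not be small. This raises three questions. **(1) Which field does the full network learn?** **(2) Which distribution does that field generate?** An upper bound on KL divergence does not say where the probability moves. **(3) Whose data are lost?** One might expect the workers with the smallest models to suffer most.

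The first question has a short answer, familiar from dropout: the score is multiplied by a gain $\beta\ge1$. Our main work is on the other two. We show that the samplers with gains $\beta$ and $1-\beta$ have a likelihood ratio that depends only on the endpoints of the path. After a change of scale, the second sampler contracts volume and has bounded drift. These two facts control the output density from both sides.

Our contributions are as follows.

- We prove a pointwise, two-sided temperature law with exponent $2\beta-1$, and show that both bounds are sharp. It needs no smoothness, convexity or mixture structure, and applies whenever the score in the reverse SDE is multiplied by a constant $\beta\ge 1$.
- We deduce a KL bound that is linear in $d$ and in $N/\Gamma$. It holds at infinite time horizon, where the Girsanov bound diverges.
- We find the exponent at which a minority is suppressed under unequal resources. We also show that in high dimension the effect can reverse, so that one worker receives almost all samples.

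## 2. Related Work

Dropout requires a rescaling between training and inference (Srivastava et al., 2014), and HeteroFL includes one for federated submodels (Diao et al., 2021). Duplicating units makes the dropout penalty vanish (Cavazza et al., 2018). Lemma 4.3 adapts these observations to coordinate-wise aggregation.

Score scaling has been studied as a heuristic for temperature control. A scaled score is generally not the score of the noised tempered distribution (Du et al., 2023), and Goyal & Yadav (2026) describe the infinitesimal discrepancy. Xu et al. (2026) and Li et al. (2026) design corrections using mixture models. Bradley & Nakkiran (2024) solve Gaussian examples of guidance. They also write guidance of strength $\gamma$ as a predictor plus a Langevin corrector of strength $2\gamma-1$, which anticipates our exponent but does not determine the output law.

The closest work is that of Skreta et al. (2025a), who attach Feynman–Kac weights to the scaled sampler so that weighted samples follow the $\beta$-th power of the density. Discarding their weights gives a one-sided bound with exponent $\beta$. We show that the unweighted sampler has exponent $2\beta-1$. We know of no earlier two-sided description of its output for general data.

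Our proofs use the Itô formula for the log-density along a path (Karczewski et al., 2025; Skreta et al., 2025b). The symmetry $\beta\leftrightarrow1-\beta$ is analogous to the classical relation between Bessel processes of opposite indices. The volume contraction is a form of the Euclidean inequality of Li & Yau (1986).

## 3. Training Description

Worker $n\in\{1,\dots,N\}$ has data distribution $q_{n,0}$. Let $q_{n,t}$ be its law at time $t$ under $\mathrm dX_{n,t}=-X_{n,t}\mathrm dt+\sqrt2\,\mathrm dB_t$. Fix $0<\delta<1\le T$. We work in continuous time, with local loss

$$\mathcal L_n(\theta)=\|s_\theta-\nabla\log q_{n,\cdot}\|_n^2,\qquad \|h\|_n^2=\int_\delta^T\mathbb E_{y\sim q_{n,t}}|h(y,t)|^2\,\mathrm dt .$$

The denoising loss differs from $\mathcal L_n$ by a constant. A round of the algorithm of Qiao et al. (2025), with one local step, has three parts.

- **Pruning:** A nonempty set $W_j$ of workers keeps parameter block $j$. Worker $n$ forms $\theta\odot m_n$, where $m_n^{(j)}=\mathbf 1\{n\in W_j\}$.
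- **Local training:** Each worker takes an unbiased stochastic gradient step of size $\eta$ on the blocks it kept.
- **Aggregation:** The server averages block $j$ over $W_j$.

Samples are generated with the full model:

$$\mathrm dY_t=\{Y_t+2s_\theta(Y_t,T-t)\}\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad Y_0\sim\mathcal N(0,I_d).\tag{1}$$

The output is $Y_{T-\delta}$.

## 4. Main Results

**Assumption 4.1** (Data Distribution). Every $q_{n,0}$ is supported in $[-1,1]^d$.

**Assumption 4.2** (Additive Model and Random Masks). The model is $s_\theta=\sum_{j=1}^J\psi_j$, where $\psi_j$ depends only on block $j$ and vanishes when that block is zero. The sets $W_j$ are i.i.d. across blocks and rounds, and each worker belongs to $W_j$ with positive probability.

Two-layer networks pruned by neuron are additive. Define the retention rates, aggregation weights and pooled distribution by

$$\rho_n=\mathbb P(n\in W_j),\qquad \omega_n=\mathbb E\frac{\mathbf 1\{n\in W_j\}}{|W_j|},\qquad \bar q_t=\sum_n\omega_nq_{n,t}.$$

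The weights sum to one. We say that resources are *equal* if $W_j$ is a uniformly random set of $\Gamma$ workers. Then $\rho_n=\Gamma/N$, $\omega_n=1/N$ and $\Gamma^*=\Gamma$.

The argument has three steps.

**Step 1:** Lemma 4.3 identifies the learned field.

**Step 2:** Lemmas 4.4–4.6 analyze constant gain and yield Theorem 4.7.

**Step 3:** Theorem 4.10 treats unequal resources, where the gain depends on position and time.

**Lemma 4.3** (Training Target). *The expected update in one round is $-\eta\nabla\bar{\mathcal L}(\theta)$, where*

$$\bar{\mathcal L}(\theta)=\sum_n\omega_n\Big(\rho_n\|s_\theta-s^\star\|_n^2+(1-\rho_n)\sum_j\|\psi_j\|_n^2\Big),$$

$$s^\star=\beta\,\nabla\log\bar q_t,\qquad \beta(y,t)=\frac{\sum_n\omega_nq_{n,t}(y)}{\sum_n\omega_n\rho_nq_{n,t}(y)}.\tag{2}$$

*Consider two-layer tanh networks of width $J\to\infty$, with parameters satisfying $\bar{\mathcal L}(\theta)-\inf\bar{\mathcal L}\to0$. Their output laws converge in total variation to the output law $p^T$ of (1) with $s^\star$ in place of $s_\theta$.*

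*Proof.* Given $n\in W_j$, the mask $m_n$ is independent of $|W_j|$. The expected update of block $j$ is therefore

$$-\eta\sum_n\omega_n\mathbb E[(\nabla_j\mathcal L_n)(\theta\odot m_n)\mid n\in W_j]=-\eta\nabla_j\sum_n\frac{\omega_n}{\rho_n}\mathbb E\mathcal L_n(\theta\odot m_n).$$

Independence across blocks gives

$$\mathbb E\mathcal L_n(\theta\odot m_n)=\|\rho_ns_\theta-\nabla\log q_{n,\cdot}\|_n^2+\rho_n(1-\rho_n)\sum_j\|\psi_j\|_n^2 .$$

Completing the square at each $(y,t)$ gives $\bar{\mathcal L}$ up to a constant.

Tanh networks are dense in $L^2$ of a finite measure (Hornik, 1991). Replacing each neuron by $k$ copies with output weights divided by $k$ preserves $s_\theta$ and divides $\sum_j\|\psi_j\|_n^2$ by $k$. Hence $\inf\bar{\mathcal L}\to0$. It follows that $\int|s_\theta-s^\star|^2\mathrm dt\to0$ in probability along the exact reverse process of $\bar q$. The same holds along the $s^\star$-sampler, whose path law is equivalent. Stop when this integral reaches $\xi$. By Girsanov's theorem and Pinsker's inequality, the total variation distance is at most $\sqrt{\xi/2}+o(1)$. Let $\xi\to0$. □

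With equal resources the gain is the constant $\beta=N/\Gamma$. From here on we study $p^T$.

It is convenient to use the noise level $v=e^{2t}-1$ and the state $X_v=e^tY_{T-t}$. The level decreases from $v_T=e^{2T}-1$ to $v_\delta=e^{2\delta}-1$, and we write $\mathrm d\tau=-\mathrm dv$. Put

$$U_v(x)=\int e^{-|x-z|^2/(2v)}\,\bar q_0(\mathrm dz),\qquad u_v=(2\pi v)^{-d/2}U_v,\qquad f_v=\log U_v\le0 .$$

The sampler becomes

$$\mathrm dX=\beta\nabla f_v(X)\,\mathrm d\tau+\mathrm dB_\tau,\qquad X_{v_T}\sim\mathcal N(0,(v_T+1)I_d).\tag{3}$$

Let $\hat z_v(x)$ be the posterior mean of the clean sample. Its Jacobian is the posterior covariance divided by $v$, so

$$\nabla f_v(x)=\frac{\hat z_v(x)-x}{v},\qquad \hat z_v(x)\in[-1,1]^d,\qquad 0\le\operatorname{div}\hat z_v\le\frac dv .\tag{4}$$

All drifts below have linear growth on the level intervals considered, so Girsanov's theorem applies. For a constant $\beta\ge1$, write

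$$\alpha=2\beta-1,\qquad c=\beta-1,\qquad g_v=\Big(\frac{\alpha}{2\pi v}\Big)^{d/2}U_v^\alpha=\alpha^{d/2}(2\pi v)^{cd}u_v^\alpha .$$

We call the process with gain $1-\beta=-c$ the *reflected process*. By (4), its rescaling $Z_v=v^cX_v$ satisfies

$$\mathrm dZ=-c\,v^{c-1}\hat z_v(v^{-c}Z)\,\mathrm d\tau+v^c\,\mathrm dB_\tau .\tag{5}$$

Let $H_{V,v}$ be the density at level $v$ obtained by starting (5) from Lebesgue measure at level $V>v$.

**Lemma 4.4** (Gain Reflection). *Let $P_x^\beta$ be the path law from level $V$ to level $v$ with constant gain $\beta$ and starting point $x$. Then*

$$\frac{\mathrm dP_x^\beta}{\mathrm dP_x^{1-\beta}}=\Big(\frac{u_v(X_v)}{u_V(x)}\Big)^{\alpha}.$$

*Consequently, the sampler with gain $\beta$ maps the density $g_V$ to $g_v(x)H_{V,v}(v^cx)$.*

*Proof.* The heat equation gives $\partial_v\log u=\frac12(\Delta f+|\nabla f|^2)$. The Laplacian cancels in Itô's formula, leaving

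$$\mathrm d\log u_v(X_v)=\nabla f\cdot\mathrm dX-\tfrac12|\nabla f|^2\mathrm d\tau.\tag{6}$$

Substituting this into Girsanov's formula gives

$$\log\frac{\mathrm dP_x^\beta}{\mathrm dP_x^0}=\beta\log\frac{u_v(X_v)}{u_V(x)}+\frac{\beta(1-\beta)}2\int|\nabla f|^2\mathrm d\tau .$$

The last term is invariant under $\beta\mapsto1-\beta$, which proves the first claim. For $\phi\ge0$ it follows that

$$\int g_V(x)\,\mathbb E_x^\beta\phi(X_v)\,\mathrm dx=\alpha^{d/2}(2\pi V)^{cd}\int\mathbb E_x^{1-\beta}[(\phi u_v^\alpha)(X_v)]\,\mathrm dx=\int\phi(x) g_v(x)H_{V,v}(v^cx)\,\mathrm dx .$$

The last equality changes variables from $X$ to $Z$ at both ends. □

**Lemma 4.5** (Density of the Reflected Process). *Let $\lambda=1/v_\delta$ and $V>1+v_\delta$. Almost everywhere,*

$$1\le H_{V,v_\delta}\le\Lambda^d,\qquad \Lambda=e^{3c}\big(1+\lambda[(1+\lambda)^c-1]\big).$$

*Proof.* Fix the Brownian path. After the additive noise is subtracted, (5) is an ODE with a bounded, smooth, Lipschitz vector field. Its flow is a diffeomorphism of $\mathbb R^d$. By Liouville's formula and (4), its Jacobian determinant is

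$$\exp\Big(-c\int_v^V\frac{\operatorname{div}\hat z_w(X_w)}{w}\,\mathrm dw\Big)\in[e^{-cd/v},1].\tag{7}$$

Averaging over the noise gives $1\le H_{V,v}\le e^{cd/v}$. This proves the lower bound, and also the upper bound when $v_\delta\ge1$.

Suppose $v_\delta<1$. Let $v_0=1+v_\delta$, and define $v_1\le v_0$ by $\int_{v_\delta}^{v_1}v^{2c}\mathrm dv=\vartheta$, where $\vartheta=v_\delta^{2c+2}$. We treat three ranges of levels.

*From $V$ to $v_0$.* By (7), $H_{V,v_0}\le e^{cd}$.

*From $v_0$ to $v_1$.* We have $Z_{v_1}=Z_{v_0}+G+D$. The noise $G$ does not depend on the starting point, and the accumulated drift satisfies $|D|_\infty\le\ell:=v_0^c-v_\delta^c$.

*From $v_1$ to $v_\delta$.* In the clock $v^{2c}\mathrm d\tau$, this range has length $\vartheta$ and the noise is standard. Each coordinate of the drift is at most $b=cv_\delta^{-c-1}$ in absolute value, and $b\sqrt\vartheta=c$. By Appendix A, the transition density is at most $e^{2cd}\varphi_w(z-Z_{v_1})$. Here $\varphi_w$ is the density of $\mathcal N(0,wI_d)$, and $w\ge\vartheta$ is deterministic.

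The Markov property now gives

$$H_{V,v_\delta}\le e^{3cd}\int\sup_{|D|_\infty\le\ell}\varphi_w(z-D)\,\mathrm dz=e^{3cd}\Big(1+\frac{2\ell}{\sqrt{2\pi w}}\Big)^d .$$

Finally, $2\ell/\sqrt{2\pi w}\le\ell/\sqrt\vartheta=\lambda[(1+\lambda)^c-1]$. □

**Lemma 4.6** (Influence of Initialization). *For constant $\beta\ge1$, the output density of (3) converges in $L^1$ as $T\to\infty$. Its limit is also the $L^1$ limit of $g_{v_\delta}(x)H_{V,v_\delta}(v_\delta^cx)$ as $V\to\infty$.*

*Proof.* Down to level $V$, compare (3) with the linear process obtained by deleting $\hat z$ from (4). Their path laws have KL divergence at most $\frac12\int_V^\infty\beta^2d\,v^{-2}\mathrm dv=\beta^2d/(2V)$. At level $V$, the linear process has independent centered Gaussian coordinates of variance

$$\frac V\alpha+\Big(\frac V{v_T}\Big)^{2\beta}\Big(v_T+1-\frac{v_T}\alpha\Big).\tag{8}$$

This tends to $V/\alpha$ as $T\to\infty$. Also, $U_V(\sqrt Vx)\to e^{-|x|^2/2}$ as $V\to\infty$, and it is dominated by $e^{-(|x|-\sqrt d)_+^2/2}$ for $V\ge1$. Thus $\|g_V-\varphi_{V/\alpha}\|_1\to0$, and

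$$\lim_{V\to\infty}\limsup_{T\to\infty}\|\operatorname{Law}(X_V)-g_V\|_1=0 .$$

Running the sampler from $V$ to $v_\delta$ does not increase $L^1$ distance. The output densities are therefore Cauchy, and Lemma 4.4 identifies their limit. □

Combining the three lemmas and returning to $y=e^{-\delta}x$ proves our main result.

**Theorem 4.7** (Temperature Law). *Suppose Assumption 4.1 holds and the gain is a constant $\beta\ge1$. Let $\sigma^2=1-e^{-2\delta}$. As $T\to\infty$, $p^T$ converges in total variation to a density $p$ that satisfies, for almost every $y\in\mathbb R^d$,*

$$1\ \le\ \frac{p(y)}{(2\beta-1)^{d/2}\,(2\pi\sigma^2)^{(\beta-1)d}\ \bar q_\delta(y)^{2\beta-1}}\ \le\ \Lambda^d\ \le\ e^{3(\beta-1)d}\,\sigma^{-2\beta d}.\tag{9}$$

*With equal resources, the exponent is $2N/\Gamma-1$.*

Without pruning, $\Lambda=1$ and $p=\bar q_\delta$. In general the logarithms of the two bounds differ by $O(\beta d\log(2/\delta))$, whereas $\log\bar q_\delta$ can vary by order $d/\delta$ across the cube.

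For example, let $\bar q_0\propto e^{-\mathcal E/h}$ on the cube, where $\mathcal E$ is continuous with minimum zero, and take $\delta=h^2$. Laplace's principle and (9) give $-h\log p\to(2\beta-1)\mathcal E$ in $L^\infty$ of the cube as $h\to0$. The sampler thus cools every landscape by the same factor, including the relative weights of distant modes.

**Proposition 4.8** (Sharpness). *The ratio in (9) equals $1$ when $\bar q_0$ is a point mass. When $\bar q_0$ is uniform on $\{-1,1\}^d$ and $\beta>1$, its essential supremum is at least $(k_\beta\sigma^{-2\beta})^d$ for all $\delta\le\delta_\beta$. The constants $k_\beta,\delta_\beta>0$ depend only on $\beta$.*

The proof is in Appendix B. Theorem 4.7 also controls the error studied by Qiao et al. (2025).

**Corollary 4.9** (Generation Error Bound). *With equal resources and $\alpha=2N/\Gamma-1$,*

$$\mathrm{KL}(q_{n,\delta}\|p)\le\frac d2(\alpha-1-\log\alpha)+(\alpha-1)I_n+\alpha\log N,$$

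*where $I_n\le d\log(1/\sigma)$ is the mutual information between $X_{n,0}$ and $X_{n,\delta}$. For identical workers the last term can be dropped, and equality then holds for a point mass.*

*Proof.* Insert the lower bound of (9) into the KL divergence and use $\bar q_\delta\ge q_{n,\delta}/N$, or $\bar q_\delta=q_{n,\delta}$ for identical workers. The differential entropy of $q_{n,\delta}$ is $I_n+\frac d2\log(2\pi e\sigma^2)$, which gives the formula. This entropy is at most $\frac d2\log(2\pi e)$ because each coordinate has second moment at most one. □

For identical workers, the usual Girsanov argument gives $(\beta-1)^2\|\nabla\log q_{n,\cdot}\|_n^2$. That bound is quadratic in $\beta$ and grows like $dT$.

We now allow unequal resources. Split the workers into a minority of total weight $\sum\omega_n=\varepsilon$ and a majority.

**Theorem 4.10** (Share of a Minority). *Fix $d$, $T\ge1$, $\Delta>0$ and $0<\rho_{\min}\le\rho_-\le\rho_+\le1$. Consider any sequence of systems satisfying Assumption 4.1, with $\varepsilon\to0$, such that:*

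- *majority retention rates lie in $[\rho_-,\rho_+]$, and minority rates lie in $[\rho_{\min},1]$;*
- *the supports of the two groups are at distance at least $2\Delta$;*
- *$\delta\log(1/\varepsilon)\to0$ and $\delta=\varepsilon^{o(1)}$.*

*Let $A$ be the $\Delta$-neighborhood of the minority's support. Then*

$$\varepsilon^{2/\rho_--1+o(1)}\ \le\ p^T(A)\ \le\ \varepsilon^{2/\rho_+-1-o(1)} .$$

*Proof Sketch.* The full proof is in Appendix C. By (6), $\log u_v(X_v)$ is a time-changed Brownian motion with drift $\beta-\frac12$. To reach $A$, it must fall by about $\log(1/\varepsilon)$. The minority's posterior probability is at most $\varepsilon/U_v$, so the majority sets the gain during almost all of this fall. A supermartingale gives the upper bound, and a change of measure from the reflected process gives the lower bound. □

Suppose one worker with distinctive data has weight of order $1/N$. If the others keep half of the model, its share is $N^{-3+o(1)}$, even if it trains the full model itself. If the others train the full model and it keeps one percent, its share is $N^{-1+o(1)}$.

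Fixing the dimension is essential here.

**Proposition 4.11** (Capture in High Dimension). *For each $\beta>1$ there are $c_0,T_0>0$ with the following property. Take equal resources with $N/\Gamma=\beta$ and $N\le e^{c_0d}$. Let worker $1$ hold a point mass at the origin, and let the others hold the uniform law on $\{-1,1\}^d$. For fixed $\delta$ and $T\ge T_0$, the posterior probability $q_{1,\delta}(Y)/(N\bar q_\delta(Y))$ tends to $1$ in probability under $Y\sim p^T$ as $d\to\infty$.*

Under the pooled data, this posterior probability has mean $1/N$. The proof is in Appendix D.

*Remark* 4.12 (Removing the Gain). Suppose worker $n$ divides the output of its pruned network by $\rho_n$ during training. The calculation in Lemma 4.3 then gives the target $\nabla\log\sum_n(\omega_n/\rho_n)q_{n,t}$. This is an exact mixture score, so the effects above disappear.

## 5. Conclusion

For wide additive score networks, the coverage ratio $N/\Gamma$ sets the temperature of the generated distribution. The output density is the pooled density to the power $2N/\Gamma-1$, within sharp pointwise bounds. In fixed dimension, the exponent at which a minority disappears is set by how much the other workers prune.

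## A. Transition Densities with Bounded Drift

Bounds of the following type are classical (see Qian & Zheng, 2002). Let $\mathrm d\xi_s=a_s\mathrm ds+\mathrm dB_s$ with $\xi_0$ fixed and $|a_s|_\infty\le b$. We show that $\xi_\vartheta$ has density at most $\Psi(\vartheta,\cdot-\xi_0)$, where

$$\Psi(s,z)=e^{2bd\sqrt s}\varphi_{w(s)}(z),\qquad w(s)=s+\tfrac23bs^{3/2}.$$

Since $w\ge s$,

$$\frac{\partial_s\Psi-\frac12\Delta\Psi}{\Psi}=\frac{bd}{\sqrt s}+\frac{b\sqrt s}2\Big(\frac{|z|^2}{w^2}-\frac dw\Big)\ge\frac{bd}{2\sqrt s}+\frac{b\sqrt s|z|^2}{2w^2}\ge b\sqrt d\,\frac{|\nabla\Psi|}\Psi .$$

For $h>0$, the process $\Psi(\vartheta+h-s,z-\xi_s)$ is therefore a bounded supermartingale on $[0,\vartheta]$. Hence $\mathbb E\varphi_{w(h)}(z-\xi_\vartheta)\le\Psi(\vartheta+h,z-\xi_0)$. Integrate against a nonnegative test function and let $h\to0$. □

## B. Proof of Proposition 4.8

For a point mass, $\hat z$ is constant, so (7) gives $H=1$.

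For the uniform law on $\{-1,1\}^d$, the ratio factorizes over coordinates, so take $d=1$. Then $\hat z_v(x)=\tanh(x/v)$. In the variables $s=1/v$ and $\xi=X/v=Z/v^\beta$, the reflected process is

$$\mathrm d\xi=(\beta\xi/s-c\tanh\xi)\,\mathrm ds+\mathrm dB_s .$$

Start it at a large time $s_0$ with $|\xi|\le1$. Let $S$ be the first time that $|\xi|=cs/(4\beta)$, and put $\phi(\xi)=\cosh(c\xi/2)$. Before $S$, the drift of $\phi(\xi)$ is at most

$$\frac c2\sinh\frac{c|\xi|}2\Big(\frac c4-c\tanh|\xi|\Big)+\frac{c^2}8\phi\ \le\ C-\frac{c^2}8\phi,$$

where $C$ depends only on $\beta$. Applying Itô's formula to $e^{c^2s/8}\phi$ and to $\phi/s^2$ gives

$$\mathbb E[\phi(\xi_s);S>s]\le\phi(1)+\frac{8C}{c^2},\qquad \mathbb E\Big[\frac{\phi(\xi_S)}{S^2};S<\infty\Big]\le\frac{\phi(1)}{s_0^2}+\frac C{s_0}.$$

For $s_0$ large enough, $\phi(\xi_S)\ge S^2$, and the second inequality gives $\mathbb P(S<\infty)\le1/4$. The first then gives a constant $K$ such that $\mathbb P(|\xi_s|\le K)\ge1/2$ for every $s\ge s_0$.

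By (7), $H_{V,1/s_0}\ge1$, so the starting interval $|Z|\le s_0^{-\beta}$ carries mass at least $2s_0^{-\beta}$. For $v_\delta\le1/s_0$ we conclude that

$$\int_{|z|\le Kv_\delta^\beta}H_{V,v_\delta}(z)\,\mathrm dz\ge s_0^{-\beta}.$$

This passes to the limit in Lemma 4.6, because $g_{v_\delta}$ is bounded below on compact sets. The essential supremum of the ratio is thus at least $(s_0v_\delta)^{-\beta}/(2K)$. Finally, $v_\delta\le e^2\sigma^2$. □

## C. Detailed Proof of Theorem 4.10

Write $L=\log(1/\varepsilon)$ and $V=v_T>1$. The assumptions give $\log(V/v_\delta)=o(L)$. Let $\pi(x,v)$ be the posterior probability of the minority. Its definition and (2) give

$$\pi\le\frac\varepsilon{U_v},\qquad \rho_--\pi\le\frac1\beta\le\rho_++\pi,\qquad 1\le\beta\le\frac1{\rho_{\min}}.\tag{10}$$

For any gain $\beta$, equation (6) becomes

$$\mathrm df=\Big[(\beta-\tfrac12)|\nabla f|^2-\frac d{2v}\Big]\mathrm d\tau+\nabla f\cdot\mathrm dB.\tag{11}$$

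**Upper bound.** Fix $a_*\in(1/2,\,2/\rho_+-1)$. By (10), we can choose $\zeta\in(0,1/2)$ and $\kappa>0$ so that $2\beta-1\ge a_*+\kappa$ whenever $\pi\le\zeta$. Define

$$a(v)=\min\Big\{a_*,\ \frac12+\frac\kappa4\log\frac Vv\Big\},\qquad \Phi_v=e^{-a(v)f_v(X_v)} .$$

Then $a(v)=a_*$ exactly when $v\le v_*$, for a level $v_*\in(0,V)$ independent of $\varepsilon$. Stop the process when $\pi\ge\zeta$, or at $v_\delta$ if this never happens.

Every $z$ in the cube satisfies $|x-z|\le|x-\hat z_v(x)|+2\sqrt d$, so $-f\le v|\nabla f|^2+4d/v$. Before the stopping time, (11) shows that the drift of $\Phi$, divided by $\Phi$, is

$$-\frac{\mathrm da}{\mathrm d\tau}f-\frac a2(2\beta-1-a)|\nabla f|^2+\frac{ad}{2v}\ \le\ \frac{\kappa d}{v^2}\mathbf 1\{v>v_*\}+\frac{a_*d}{2v}.$$

Initially $\Phi_V\le\exp((|X_V|+\sqrt d)^2/(4V))$, which has finite expectation because $V>1$. Hence

$$\mathbb E\Phi_{\rm stop}\le C(V/v_\delta)^{a_*d/2}=e^{o(L)}.$$

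We claim that, for small $\varepsilon$, an output in $A$ forces $\Phi_{\rm stop}\ge(\zeta/\varepsilon)^{a_*}$. There are three cases.

1. The process stops with $\pi\ge\zeta$ at a level $v\le v_*$. Then $U_v\le\varepsilon/\zeta$ by (10).
2. It stops with $\pi\ge\zeta$ at a level $v>v_*$. Comparing Gaussian kernels centered at two points of the cube gives $\pi\le\varepsilon\exp((4\sqrt d|X_v|+d)/(2v_*))$. Thus $|X_v|=\Omega(L)$ and $\log\Phi_{\rm stop}=\Omega(L^2)$.
3. It reaches $v_\delta$ with $\pi<\zeta$. The point $X_{v_\delta}\in e^\delta A$ is at distance at least $\Delta/2$ from the majority's support. Thus $U_{v_\delta}\le2e^{-\Delta^2/(8v_\delta)}\le\varepsilon$.

Markov's inequality gives $p^T(A)\le\varepsilon^{a_*-o(1)}$. Let $a_*\uparrow2/\rho_+-1$.

**Lower bound.** Fix $\beta_0>1/\rho_-$, and now put $c=\beta_0-1$ and $\alpha=2\beta_0-1$. Choose $\zeta>0$ so that $\beta\le\beta_0$ whenever $\pi\le\zeta$. Let $P$ be the path law of (3). Let $\tilde P$ be the path law with constant gain $-c$ and the same initial distribution.

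Cover $[-1,1]^d$ by $O(v_\delta^{-d/2})$ cubes of side $\sqrt{v_\delta}$. One of them, $Q$, carries minority mass $\Omega(\varepsilon v_\delta^{d/2})$. Then $f_{v_\delta}\ge-L-o(L)$ on $Q$, and $Q\subset e^\delta A$ for small $\varepsilon$.

With probability at least $1/2$, the total noise $\int v^c\mathrm dB$ in (5) is bounded by a constant independent of $\varepsilon$. For each such noise path, the preimage of $v_\delta^cQ$ under the flow lies in a fixed ball, because the accumulated drift is bounded. By (7), this preimage has volume at least $v_\delta^{cd+d/2}$. The initial density is bounded below on the ball. So, for a suitable constant $C$,

$$\tilde P(E)\ge e^{-o(L)},\qquad E=\{|X_V|\le C,\ X_{v_\delta}\in Q\}.$$

Under $\tilde P$, define the running integrals

$$I=\int|\nabla f|^2\mathrm d\tau,\qquad M=\int\nabla f\cdot\mathrm dB,\qquad M'=\int(\beta+c)\,\mathrm dM .$$

Fix $\kappa\in(0,1/4)$. A continuous local martingale started at zero satisfies $\mathbb P(\exists\tau:M_\tau\ge a\langle M\rangle_\tau+b)\le e^{-2ab}$ for $a,b>0$. Therefore, outside an event of probability $e^{-\Omega(\kappa^2L)}$,

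$$|M|,\ |M'|\le\kappa(I+L)\quad\text{at all times}.$$

Let $E'$ be the part of $E$ on which these bounds hold. We still have $\tilde P(E')\ge e^{-o(L)}$.

On $E'$, equation (11) with gain $-c$ reads $f=M-\frac\alpha2I+o(L)$, uniformly in time. Since $f\ge-L-o(L)$ at the end, the final value of $I$ is at most $(2/\alpha+O(\kappa))L$. Whenever $\pi>\zeta$, (10) gives $f\le-L+O(1)$, so $I$ is already at least $(2/\alpha-O(\kappa))L$.

The times at which $\beta>\beta_0$ therefore contribute only $O(\kappa L)$ to $I$. At all other times $0\le\beta+c\le\alpha$. Girsanov's formula gives, on $E'$,

$$\log\frac{\mathrm dP}{\mathrm d\tilde P}=M'-\frac12\int(\beta+c)^2\,\mathrm dI\ \ge\ -\alpha L-O(\kappa L).$$

Thus $p^T(A)\ge P(E')\ge\varepsilon^{\alpha+O(\kappa)+o(1)}$. Let $\kappa\downarrow0$ and then $\beta_0\downarrow1/\rho_-$. □

## D. Proof of Proposition 4.11

Let $\alpha=2\beta-1>1$. Choose $\gamma<1$ and $v_0\ge e^2$ with $\alpha^{-1/2}+2v_0^{-1/2}<\gamma$. Put $c_0=(1-\gamma^2)/(4v_0)$, and choose $T_0$ so that $v_{T_0}\ge2v_0^2$.

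Let $\pi$ be the posterior probability of worker $1$. If $v\le v_0$ and $|x|\le\gamma\sqrt{dv}$, the inequality $\cosh s\le e^{s^2/2}$ gives

$$1-\pi\le Ne^{-d/(2v)}\prod_i\cosh(x_i/v)\le e^{-c_0d},\qquad |\hat z_v(x)|\le\sqrt d\,e^{-c_0d}.\tag{12}$$

Variation of constants in (3) gives

$$X_v=G_v+\beta v^\beta\int_v^{v_T}w^{-\beta-1}\hat z_w(X_w)\,\mathrm dw,$$

where $G$ is the linear process of Lemma 4.6. Its coordinates are i.i.d. continuous Gaussian processes. By (8), their variance is at most $v/\alpha+v/v_0$ for $v\le v_0$. The law of large numbers in $C([v_\delta,v_0])$ shows that, with probability tending to one,

$$|G_v|\le(\alpha^{-1/2}+v_0^{-1/2}+o(1))\sqrt{dv}\qquad\text{for all }v\in[v_\delta,v_0].$$

The levels $w\ge v_0$ contribute at most $\sqrt d\,(v/v_0)^\beta\le\sqrt{dv/v_0}$ to $|X_v|$. Hence $|X_{v_0}|<\gamma\sqrt{dv_0}$. As long as $|X_w|\le\gamma\sqrt{dw}$ continues to hold, (12) shows that the remaining levels contribute at most $\sqrt d\,e^{-c_0d}$. By the choice of $\gamma$, the inequality can never become an equality once $d$ is large. So (12) holds at $v_\delta$. □

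## E. Discussion

The results on $p^T$ and $p$ concern the continuous-time sampler with the field (2), whatever the origin of that field. Their connection to training is narrower. It assumes an additive model, freshly drawn masks, one local step and approximate global optimization, and it takes the width to infinity first. It does not cover the U-Net or the Top-$k$ masks in the experiments of Qiao et al. (2025).

Theorem 4.7 compares densities up to a factor exponential in $d$. It does not assert closeness to the tempered distribution in total variation, and Proposition 4.8 shows that the factor cannot be removed. It remains open which conditions on high-dimensional data separate suppression of a minority from capture by it.
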